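# Causal Discovery under Hidden Confounding without Heteroscedasticity: Sharp Generic Thresholds and Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Li and Lin (2026) identify a confounded linear directed acyclic graph (DAG) on $p$ variables from the heteroscedasticity induced by at least $p$ possibly invalid instruments, and ask what higher-order moments could add. We answer this question under the structural conditions with which they motivate their method: additive confounders independent of the instruments, and conditionally mean-zero noise. For $p\ge5$ and almost all values of the third- and fourth-order covariances, one binary instrument identifies the DAG and all its coefficients, even if no error is heteroscedastic. Five is the smallest such dimension. Without heteroscedasticity, generic identification takes exactly two instrument contrasts for $p=4$ and four for $p=3$, and fails for $p=2$. The lower bounds come from an explicit construction of confounders, which determines the sharp identified set on compact parameter sets when the instruments perturb the residual density slightly on a bounded region. Outside the generic case, moments of order $p$ can be indispensable. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method recovers every identified DAG, even when the graph is a matching and polynomially many observations suffice.

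## 1 Introduction

Learning causal relations from observational data is difficult when unmeasured factors affect several variables at once. Instrumental variables (IVs) can remove the resulting bias, but the exclusion restriction is often doubtful. In genetic studies, for example, one variant may act directly on many traits. A useful alternative is to let the instruments shift all the means freely and to learn from their effects on the variances.

Zou, Li and Lin (2026) develop this idea for a whole DAG. They assume that the instruments are uncorrelated with the product of any two distinct structural errors, and that the $p$ errors have linearly independent heteroscedasticity patterns. Every trait must therefore be heteroscedastic, and there must be at least as many instruments as traits. They justify the first assumption by a structural model for the confounders, and they close by asking whether higher-order moment conditions carry further identifying information. We determine how much that structural model can deliver.

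### 1.1 Related work

Identification by heteroscedasticity was developed by Rigobon (2003) and Lewbel (2012), and was adapted to Mendelian randomization by Tchetgen Tchetgen, Sun and Walter (2021). For networks with hidden confounding, Rothenhäusler et al. (2015) jointly diagonalize differences of covariance matrices. Their argument already reduces the number of instruments to two, or equivalently to three environments, provided that the heteroscedasticity patterns are nonzero and pairwise nonproportional. It covers neither a single binary instrument nor homoscedastic errors.

Higher moments have long been used to construct instruments (Lewbel, 1997). With independent non-Gaussian disturbances, they also support causal discovery under confounding (Schkoda, Robeva and Drton, 2024). Kivva et al. (2025) use them with two environments to study one treatment effect of known direction, assuming independent disturbances and a single change between the environments. Our model imposes no such independence, and the scale of the noise may depend on the confounders.

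The closest algebraic work concerns component analysis under mean independence (Mesters and Zwiernik, 2024; Ribot, Seigal and Zwiernik, 2025) and its application to DAGs (Mesters et al., 2026). These papers obtain generic identification from zeros in moment tensors, and we adopt that viewpoint. Their errors are uncorrelated, which leaves only a rotation or an ordering to be found. Here the errors have arbitrary covariance, and without heteroscedasticity the second-order equations exclude no coefficient matrix.

On the computational side, Chickering, Heckerman and Meek (2004) prove hardness of learning Bayesian networks. Gu et al. (2025) prove hardness of finding an invariant prediction set with two environments, also under a uniqueness promise. Our reduction concerns edge orientation in the confounded model above.

### 1.2 Our contributions

All results concern the linear model of Section 2 under Assumption 1. This assumption is the sufficient condition offered by Zou, Li and Lin (2026), and it is stronger than their covariance restriction.

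First, we find the exact number of instruments needed for generic identification. As Table 1 shows, this number decreases with the number of traits.

| | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|
| Rank condition of Zou, Li and Lin (2026) | 2 | 3 | 4 | $p$ |
| Joint diagonalization of second moments | 2 | 2 | 2 | 2 |
| Minimum with generic heteroscedasticity | 2 | **1** | **1** | **1** |
| Minimum without heteroscedasticity | **none suffices** | **4** | **2** | **1** |

*Table 1. Number of instrument contrasts. A categorical instrument with $q+1$ levels counts as $q$.*

Second, we show that the model makes the conditional mean of every product of distinct errors constant, and that it has no other restriction of this kind. For small, compactly supported perturbations of the residual density, every bounded solution of these equations is realized by a confounded model. Thus our lower bounds apply to the whole observed distribution.

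Third, we establish two worst-case limits. There are $p!$ distributions that identify the $p!$ complete DAGs and share all conditional moments of order below $p$. Also, the identified set can encode any Boolean formula, which yields a computational lower bound.

### 1.3 Organization

Section 2 sets up the model, and Section 3 contains the identification results. Section 4 treats estimation and computation, and Section 5 discusses limitations. Proofs appear in the Supplement.

For $J\subseteq\{1,\dots,p\}$ and a vector $v$, write $v^J=\prod_{j\in J}v_j$. A polynomial is *multi-affine* if it has degree at most one in each variable. "Almost every" refers to Lebesgue measure.

## 2 Causal graphical model

Let $Y\in\mathbb R^p$, $p\ge2$, be the primary variables. Let $X\in\mathbb R^q$ be a bounded vector of candidate IVs with invertible covariance matrix. We consider
$$
Y=V^TY+W^TX+\varepsilon, \tag{1}
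$$
where $\varepsilon$ has finite moments of all orders. The matrix $V$ is *acyclic*, meaning that the edges $\{i\to j:V_{ij}\ne0\}$ form a DAG. The matrix $W$ is unrestricted, so every instrument may violate the exclusion restriction.

**Assumption 1.** There are a latent variable $U$ and integrable terms $g_i(U)$ and $\xi_i$ such that $X$ is independent of $U$ and, for every $i$,
$$
\varepsilon_i=g_i(U)+\xi_i,\qquad \mathbb E g_i(U)=0,\qquad \mathbb E(\xi_i\mid X,U,\xi_{-i})=0 .
$$

These are decomposition (2) and conditions (i)–(ii) in Section 3.1 of Zou, Li and Lin (2026). The dimension and the distribution of $U$ are arbitrary.

Put $B=I_p-V^T$ and $A=B^{-1}$, and write $B'=I_p-V'^T$ for a candidate $V'$. Since $\mathbb E(\varepsilon\mid X)=0$,
$$
\mathbb E(Y\mid X)=\Pi^TX,\qquad Z:=Y-\Pi^TX=A\varepsilon,\qquad W=\Pi(I_p-V),
$$
where $\Pi$ is an observable regression matrix. Identifying $V$ therefore identifies $W$ and all edges.

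The *identified set* $\mathcal I=\mathcal I(P)$ consists of the acyclic matrices $V'$ for which some model of the form (1) satisfies Assumption 1 and generates the observed law $P$. Equivalently, $(X,B'Z)$ must have the law of a pair $(X,\varepsilon')$ satisfying Assumption 1.

## 3 Causal identification theory

Section 3.1 states the main result. Section 3.2 gives the description of the identified set behind its lower bound, and Section 3.3 examines which orders of moments are needed.

### 3.1 Identification conditions and main results

The pairwise covariance restriction is the first member of a larger family.

**Proposition 1.** *Under Assumption 1, $\mathbb E(\varepsilon^J\mid X)$ is almost surely constant for every $J\subseteq\{1,\dots,p\}$.*

For a set $K$ of orders, define
$$
\mathcal S_K=\bigl\{V'\text{ acyclic}:\ \operatorname{cov}\{X,(B'Z)^J\}=0\text{ whenever }|J|\in K\bigr\}.
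$$
Then $V\in\mathcal I\subseteq\mathcal S_K$. The covariances of $X$ with monomials in $\varepsilon$ that have a repeated factor need not vanish. We call them the *free covariances* and collect those of degree $k$ in $\theta^{(k)}$. Thus $\theta^{(2)}=\eta$ consists of the heteroscedasticity vectors $\eta_i=\operatorname{cov}(X,\varepsilon_i^2)$. Write $\theta=(\theta^{(3)},\theta^{(4)})$.

Our lower bounds use laws under which $X$ has a small effect on the residual distribution. Let $f$ be a positive continuous density on $\mathbb R^p$ with mean zero and finite moments. Let $\delta(x,z)$ be bounded and measurable, vanish for $z$ outside a compact set, and satisfy
$$
\int\delta(x,z)\,dz=0,\qquad\int z\,\delta(x,z)\,dz=0,\qquad\mathbb E\delta(X,z)=0 .
$$
For small $\tau>0$, let $P_\tau$ be the law under which $Y=\Pi^TX+Z$ and $Z$ has conditional density $f+\tau\delta(x,\cdot)$ given $X=x$. We call $(P_\tau)$ a *local family*. The mean effect $\Pi$ may be arbitrarily large.

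The family is *linear* if $\delta$ is affine in $x$, which is automatic when $X$ takes $q+1$ values. It *realizes* $V$ and a given list of free covariances if, for all small $\tau$, we have $V\in\mathcal I(P_\tau)$ and the free covariances equal $\tau$ times the given values.

The relevant condition compares the number of restrictions of order at least three with the number of coefficients:
$$
q\left\{2^p-1-p-\binom p2\right\}>\binom p2 . \tag{2}
$$
It holds exactly when $p\ge5$, or $p=4$ and $q\ge2$, or $p=3$ and $q\ge4$.

**Theorem 1 (Sharp threshold).** *Fix an acyclic matrix $V$.*

*(a) Suppose that (2) holds. For almost every $\theta$, every model satisfying Assumption 1 with coefficient matrix $V$ and free covariances $\theta$ has*
$$
\mathcal I=\mathcal S_{\{3,4\}}=\{V\}.
$$
*This holds for all $W$ and all $\eta$, including $\eta=0$.*

*(b) Suppose that (2) fails and $V\ne0$. For almost every $\theta$, there are linear local families realizing $V$, $\eta=0$ and $\theta$, and each of them has $\mathcal I(P_\tau)\ne\{V\}$ for all small $\tau$.*

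Part (a) requires neither sparsity nor genericity of $V$. In part (b), identification fails on an initial segment of almost every ray, so the failure cannot be confined to a null set of covariances.

The following example shows that part (a) applies to a simple mechanism.

**Example 1.** Let $X$ be uniform on $\{-1,1\}$, let $U\sim N_p(0,\Omega)$ with $\Omega$ positive definite, and let $\varsigma\sim N_p(0,I_p)$, all independently. For functions $v_i$ with $|v_i|\le1$ and $\mathbb Ev_i(U)=0$, set
$$
\varepsilon_i=U_i+\varsigma_i\{1+Xv_i(U)\}^{1/2}.
$$
Assumption 1 holds, and $\operatorname{var}(\varepsilon\mid X)=\Omega+I_p$. The second-order restrictions are therefore satisfied by every candidate matrix.

If $\phi$ is the sum of a cubic and a quartic form, Taylor expansion around $U$ gives
$$
\operatorname{cov}\{X,\phi(\varepsilon)\}=\tfrac12\sum_i\mathbb E\{v_i(U)\,\partial_i^2\phi(U)\}.
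$$
Thus $\theta$ is linear in $v$. The right side vanishes for all admissible $v$ only if every $\partial_i^2\phi$ is constant, hence zero, so that $\phi$ is multi-affine. It follows that $\theta$ ranges over a neighborhood of zero. For $p\ge5$, almost every value in this neighborhood identifies the DAG.

Some genericity is necessary. If the $v_i$ are replaced by positive constants, the two conditional laws are Gaussian with a positive definite difference of covariance matrices. A triangular factorization of this difference then gives a valid model for every ordering. In Example 1, identification comes from the way in which the confounder modifies the instrument's effect on the noise scale.

### 3.2 Completeness of the moment restrictions

A second solution of some moment equations does not by itself prove nonidentifiability, because other features of the distribution might exclude it. The next theorem removes this possibility for local families.

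**Theorem 2 (Sharp identified set).** *Let $(P_\tau)$ be a local family and let $\mathcal K$ be a compact set of acyclic matrices. There is $\tau_0>0$ such that, for $0<\tau\le\tau_0$,*
$$
\mathcal I(P_\tau)\cap\mathcal K=\bigl\{V'\in\mathcal K:\ \mathbb E\{(B'Z)^J\mid X\}\text{ is almost surely constant for all }J\bigr\}.
$$

The proof writes the perturbation as a sum of mean-preserving spreads, in the sense of Rothschild and Stiglitz (1970), each acting on one coordinate. The confounder selects a starting point and a coordinate. The instrument affects only the probability that this coordinate is spread.

One consequence is that Proposition 1 cannot be extended to any other polynomial. Suppose that $\operatorname{cov}\{X,\phi(\varepsilon)\}=0$ throughout the model. Apply Theorem 2 with $V'=0$ and $\delta=(x_1-\mathbb EX_1)\partial_i^2h$, where $h$ is smooth and compactly supported. Then $\int h\,\partial_i^2\phi=0$ for all $h$ and $i$, so $\phi$ is multi-affine.

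A second consequence justifies the term "free".

**Proposition 2.** *Fix the law of $X$, the matrix $\Pi$ and the density $f$. For every acyclic $V$, every $d\ge2$ and all values of $\theta^{(2)},\dots,\theta^{(d)}$, some linear local family realizes $V$ and these values.*

### 3.3 The order of moments required

When every trait is heteroscedastic, any one additional order between three and $p$ generically suffices. In the worst case, however, the highest order is needed.

**Theorem 3.** *Let $p\ge3$.*

*(a) Fix $q\ge1$, an acyclic $V$, nonzero vectors $\eta_1,\dots,\eta_p$ and $k\in\{3,\dots,p\}$. Under Assumption 1, $\mathcal I=\mathcal S_{\{2,k\}}=\{V\}$ for almost every $\theta^{(k)}$.*

*(b) There are $p!$ laws with one binary instrument that satisfy Assumption 1, identify the $p!$ different complete DAGs, and have the same conditional moments of $Y$ given $X$ up to order $p-1$.*

The restriction $p\ge3$ matters. Let $p=2$, $q=1$ and $V_{12}=\beta\ne0$. For almost every $\eta$, the reversed edge with coefficient $\beta\eta_1/(\beta^2\eta_1+\eta_2)$ solves the only nontrivial restriction. By Proposition 2 and Theorem 2, both directions then belong to the identified set of a local family. Two instruments generically suffice for $p=2$ by Theorem 1 of Zou, Li and Lin (2026). This completes Table 1.

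## 4 Estimation methodology

### 4.1 Estimating causal effects and directions

Given $n$ independent observations, regress $Y$ on $(1,X)$ to obtain $\hat\Pi$ and residuals $\hat Z$. Let $\hat m(V')$ stack the sample covariances of $X$ with $(B'\hat Z)^J$ for $|J|\in\{3,4\}$. For a compact set $\mathcal K$ of acyclic matrices containing $V$, define
$$
\hat V\in\arg\min_{V'\in\mathcal K}\|\hat m(V')\|,\qquad \hat W=\hat\Pi(I_p-\hat V).
$$
This is a generalized method of moments estimator (Hansen, 1982).

**Theorem 4 (Consistent causal discovery).** *Fix $p\ge5$, $q\ge1$ and an acyclic $V$, and suppose that Assumption 1 holds. For almost every $\theta$ and every $\eta$, both $\hat V-V$ and $\hat W-W$ are $O_P(n^{-1/2})$. Retaining the entries larger than $n^{-1/4}$ in absolute value recovers both edge sets with probability tending to one.*

In the setting of Theorem 3(a) with $q=1$ and $k=3$, the population equations can also be solved without searching over orderings. Let $M=\operatorname{cov}(X,ZZ^T)$, and let $r$ be a root of the DAG. Then $Z_r=\varepsilon_r$, the $r$th column of $A$ is $M_{\cdot r}/M_{rr}$, and
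$$
R:=Z_{-r}-M_{-r,r}Z_r/M_{rr}=A_{-r,-r}\,\varepsilon_{-r}.
$$
By Proposition 1,
$$
\operatorname{cov}(X,Z_rRR^T)\operatorname{cov}(X,RR^T)^{-1}
=A_{-r,-r}\operatorname{diag}\left\{\frac{\operatorname{cov}(X,\varepsilon_r\varepsilon_j^2)}{\eta_j}\right\}_{j\ne r}A_{-r,-r}^{-1}.
$$
Thus $(X-\mathbb EX)Z_r$ supplies the second instrument that joint diagonalization needs.

For almost every $\theta^{(3)}$ the eigenvalues are distinct, so the eigenvectors determine the rows of $B$ up to order and scale. Only one arrangement has unit diagonal, as in the proof of Lemma S1. It suffices to try each $r$ and keep the candidate lying in $\mathcal S_{\{2,3\}}$.

### 4.2 A computational lower bound

Under their rank condition, Zou, Li and Lin (2026) recover the DAG by repeatedly removing leaves. We show that no efficient procedure extends to all identified models unless $\mathrm{NP}=\mathrm{RP}$, where RP denotes randomized polynomial time with one-sided error.

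Take $N\ge2$ Boolean variables, and index $p=2N$ traits by the literals $1,\bar1,\dots,N,\bar N$. For a truth assignment $a$, let $V^a$ have one edge of weight $1/2$ within each pair $\{j,\bar j\}$, directed from the false literal to the true one. A *formula* is a set of clauses, each a disjunction of at least two literals on distinct variables.

**Theorem 5.** *For every formula $\Psi$ there is a law $P_\Psi$, with one binary instrument, that has the following properties.*

*(a) $\mathcal I(P_\Psi)=\{V^a:a\text{ satisfies }\Psi\}$. In particular, every set of orientations of the matching is an identified set. Every error is heteroscedastic in each of these representations.*

*(b) Consider the formulas with at most three literals per clause and exactly one satisfying assignment. Over the corresponding laws, the DAG can be recovered with probability at least $2/3$ from a number of observations polynomial in $p$. If a randomized algorithm does so in time polynomial in $p$, then $\mathrm{NP}=\mathrm{RP}$.*

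In part (b), the algorithm receives only observations, which it reads to finite precision. The skeleton and the edge weights are known, and all directed paths have length one. The difficulty lies entirely in finding the orientations compatible with Assumption 1.

## 5 Discussion

Under Assumption 1, the number of restrictions grows exponentially with the number of traits, while the number of coefficients grows quadratically. From five traits onward, this generically makes heteroscedasticity unnecessary even for one binary instrument. Theorems 3(b) and 5 show what can go wrong on the exceptional set.

Three limitations remain. First, generic identification gives no uniform guarantee of precision, and third- and fourth-order covariances may be weak in applications. Second, Theorem 2 is local, and large changes in the residual distribution may bring informative inequality constraints. Third, we have not determined the smallest $p$ for which third-order restrictions alone suffice without heteroscedasticity.

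## References

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5.

Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, 50.

Kivva, Y., Akbari, S., Salehkaleybar, S. and Kiyavash, N. (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R&D. *Econometrica*, 65.

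Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30.

Mesters, G., Ribot, Á., Seigal, A. and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. *Annals of Statistics*, 52.

Ribot, Á., Seigal, A. and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85.

Rothenhäusler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *Advances in Neural Information Processing Systems*, 28.

Rothschild, M. and Stiglitz, J. E. (1970). Increasing risk: I. A definition. *Journal of Economic Theory*, 2.

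Schkoda, D., Robeva, E. and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7.

Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science*, 36.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

Zou, J., Li, W. and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

---

# Supplement

Section S1 proves the identification results, ending with Theorem 1. Section S2 proves the results on estimation and computation.

## S1 Proofs for Section 3

Let $e=(e_1,\dots,e_p)^T$ be indeterminates standing for the true errors, and put
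$$
\mathcal L(\phi)=\operatorname{cov}\{X,\phi(\varepsilon)\},\qquad z=Ae,\qquad c=B'Ae .
$$
The restrictions on $V'$ read $\mathcal L(c^J)=0$. By Proposition 1, $\mathcal L$ vanishes on multi-affine polynomials, and its values on the other monomials are the free covariances. If $r$ polynomials are linearly independent modulo the multi-affine ones, requiring $\mathcal L$ to vanish on them therefore imposes $qr$ independent linear equations on the free covariances.

We use four lemmas. The second part of Lemma S1 is the permutation argument of Shimizu et al. (2006).

**Lemma S1.** *A product of nonzero polynomials is not multi-affine if two of its factors share a variable. If $V'$ is acyclic and no two of $c_1,\dots,c_p$ share a variable, then $V'=V$.*

*Proof.* The degree in each variable is additive over products, which proves the first claim.

In the second claim, each $c_j$ involves exactly one variable. Hence row $j$ of $B'$ is a multiple of row $\sigma(j)$ of $B$, for some permutation $\sigma$. Since $B'_{jj}=1$, either $\sigma(j)=j$ or $j\to\sigma(j)$ is an edge of $V$. Acyclicity forces $\sigma$ to be the identity, and the unit diagonals then give $B'=B$. ∎

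**Lemma S2.** *Let $\Gamma$ be a semialgebraic set. For $\gamma\in\Gamma$, let $H_\gamma\subseteq\mathbb R^d$ be the kernel of a matrix whose entries are semialgebraic functions of $\gamma$. If each $H_\gamma$ has codimension greater than $\dim\Gamma$, then $\bigcup_\gamma H_\gamma$ is a null set.*

*Proof.* We use two standard facts (Bochnak, Coste and Roy, 1998). The dimension of a semialgebraic set is at most that of its projection plus the largest fiber dimension, and projection does not increase dimension. The set $\{(\gamma,h):h\in H_\gamma\}$ thus has dimension less than $d$, and so does its projection on $\mathbb R^d$. ∎

The next lemma compares the number of equations imposed by a false candidate with the number of parameters available to it.

**Lemma S3.** *Let $(m,q_0)$ be $(3,4)$, $(4,2)$ or $(5,1)$, and let $\Lambda=\mathbb R[t_1,\dots,t_m]/(t_1^2,\dots,t_m^2)$. Fix a basis $u_1,\dots,u_m$ of the linear forms, and put*
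$$
\ell_j=u_j+\sum_{i<j}\gamma_{ij}u_i,\qquad\gamma\in\mathbb R^{\binom m2}.
$$
*Let $r(\gamma)$ be the total dimension, in degrees three and four, of the ideal of $\Lambda$ generated by $\ell_1^2,\dots,\ell_m^2$. Outside a finite set, $\mathbb R^{\binom m2}$ is a finite union of semialgebraic sets $\Gamma$ on each of which $q_0r(\gamma)>\dim\Gamma$.*

*Proof.* The line spanned by $\ell_j$ determines its $j-1$ parameters. Hence only finitely many $\gamma$ make every $\ell_j$ involve a single variable. Remove these values. Let $\rho$ be the dimension of the span of the $\ell_j^2$ in $\Lambda$. Since
$$
\Bigl(\sum_a\lambda_at_a\Bigr)^2=2\sum_{a<b}\lambda_a\lambda_bt_at_b\quad\text{in }\Lambda, \tag{S1}
$$
we now have $\rho\ge1$.

*Lower bounds on $r$.* Order the monomials lexicographically. The span of the squares has a basis with distinct leading monomials, corresponding to $\rho$ distinct pairs in $\{1,\dots,m\}$. If a basis element $Q$ has leading monomial $t^E$ and $J\supseteq E$, then $t^{J\setminus E}Q$ has leading monomial $t^J$ in $\Lambda$. The dimension of the ideal in degree $k$ is therefore at least the number of $k$-sets containing one of the pairs.

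For $m=3$, this gives $r\ge1$. For $m=4$, it gives $r\ge3$, and $r\ge4$ if $\rho\ge2$. For $m=5$, each pair lies in three triples and three quadruples, while two pairs have at most one triple and two quadruples in common. The dimensions in degrees three and four are thus at least
$$
(3,3)\ \text{ if }\rho=1,\qquad(5,4)\ \text{ if }\rho=2,\qquad(6,4)\ \text{ if }\rho\ge3. \tag{S2}
$$

*Upper bounds on dimension.* By (S1), a nonzero square determines which variables occur in the form. If at least three occur, the line spanned by the square determines the line spanned by the form, because $\lambda_a/\lambda_b$ is the ratio of the coefficients of $t_at_c$ and $t_bt_c$.

Suppose that $\ell_1^2,\dots,\ell_k^2$ span at most one dimension, where $k\ge3$. The forms involving a single variable have finitely many possibilities. The others have proportional nonzero squares, so they involve the same variables. If they involve at least three, linear independence allows only one such form, with at most $k-1$ parameters. If they involve two, there are at most two such forms, each with at most one parameter. In either case,
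$$
\text{the parameters of }\ell_1,\dots,\ell_k\text{ lie in a set of dimension at most }k-1. \tag{S3}
$$

*Comparison.* For $m=3$, we have $4r\ge4>3$. For $m=4$, the set $\{\rho=1\}$ has dimension at most three by (S3), and $2r\ge6$ there. On $\{\rho\ge2\}$ we have $2r\ge8>6$. For $m=5$ there are four cases.

1. If $\rho=1$, the dimension is at most four by (S3), and $r\ge6$.

2. If $\rho=2$, then $r\ge9$. When the first four squares span at most one dimension, (S3) bounds the dimension by $3+4=7$. Otherwise $\ell_5^2$ lies in the plane that they span. Given $\ell_1,\dots,\ell_4$, this leaves at most one parameter for $\ell_5$, since it either involves at most two variables or is determined by a line in that plane. The dimension is then at most $6+1=7$.

3. If $\rho\ge3$ and $\ell_5$ omits a variable, then $r\ge10$. The coefficient of any given variable in $\ell_5$ is an affine function of $\gamma$, and it is not identically zero because the $u_i$ form a basis. The dimension is therefore at most nine.

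4. If $\rho\ge3$ and $\ell_5$ involves all five variables, rescale them so that $\ell_5=\sum_at_a$. Then
$$
t_at_b\,\ell_5^2=2\sum_{c\notin\{a,b\}}t^{\{1,\dots,5\}\setminus\{c\}}\qquad(a\ne b).
$$
The indicator vectors of the three-element subsets of a five-element set span $\mathbb R^5$, so the ideal has dimension five in degree four. By (S2), $r\ge6+5>10$. ∎

The last lemma constructs confounders. For a Markov kernel $K$, let $K\mu$ denote the image of a signed density $\mu$.

**Lemma S4.** *Let $K_i$ be a Markov kernel on $\mathbb R^p$ that changes only coordinate $i$, by an increment of conditional mean zero. Let $f$ be a density with finite first moment. Suppose that $\mathbb E\varepsilon=0$ and that $\varepsilon$ has conditional density*
$$
f+\sum_i(K_i\mu_{i,x}-\mu_{i,x})
$$
*given $X=x$, where the $\mu_{i,x}$ are jointly measurable. If $|\mu_{i,x}|\le\nu_i$ for functions $\nu_i$ that do not depend on $x$ and satisfy $\sum_i(\nu_i+K_i\nu_i)\le f$, then the law of $(X,\varepsilon)$ has a representation satisfying Assumption 1.*

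*Proof.* Put $f_0=f-\sum_i(\nu_i+K_i\nu_i)\ge0$. Independently of $X$, draw $U=(\iota,G)$ from $\{0,\dots,p\}\times\mathbb R^p$, with density $f_0$ on $\{\iota=0\}$ and $2\nu_i$ on $\{\iota=i\}$. The total mass is one.

If $\iota=0$, set $\varepsilon=G$. If $\iota=i\ge1$ and $X=x$, draw $\varepsilon$ from $K_i(G,\cdot)$ with probability $\{1+\mu_{i,x}(G)/\nu_i(G)\}/2$, and otherwise set $\varepsilon=G$. The resulting conditional density is
$$
f_0+\sum_i\{K_i(\nu_i+\mu_{i,x})+\nu_i-\mu_{i,x}\},
$$
which is the required one.

Set $g(U)=G$ and $\xi=\varepsilon-G$. These are integrable because $G$ has density at most $2f$. On $\{\iota\ne i\}$ we have $\xi_i=0$. On $\{\iota=i\}$ we have $\xi_{-i}=0$ and $\mathbb E(\xi_i\mid X,U)=0$. Hence $\mathbb E(\xi_i\mid X,U,\xi_{-i})=0$, and $\mathbb EG=\mathbb E\varepsilon=0$. ∎

### S1.1 Proof of Proposition 1

For $i\in J$, the product $\varepsilon^{J\setminus\{i\}}$ is a function of $(U,\xi_{-i})$. Conditioning first on $(X,U,\xi_{-i})$ gives
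$$
\mathbb E(\varepsilon^J\mid X,U)=g_i(U)\,\mathbb E(\varepsilon^{J\setminus\{i\}}\mid X,U).
$$
By induction, the left side equals $g(U)^J$, which is independent of $X$. ∎

### S1.2 Proof of Theorem 2

Proposition 1 gives one inclusion. For the other, let $V'\in\mathcal K$ satisfy the restrictions. Change variables to $y=B'z$, which has Jacobian one, and keep the names $f$ and $\delta$.

By compactness, there are positive constants $R,D,b$, independent of $V'$, such that $\delta(x,\cdot)$ is supported on $[-R,R]^p$, $|\delta|\le D$, and $f\ge b$ on $[-3R,3R]^p$. The restrictions and the identity $\mathbb E\delta(X,y)=0$ imply, for all $x$ outside a set of probability zero,
$$
\int y^J\delta(x,y)\,dy=0\quad\text{for all }J. \tag{S4}
$$

For $|u|\le R$, define
$$
k(u,v)=\frac1{6R}\left(1+\frac{uv}{3R^2}\right)\mathbf 1(|v|\le3R).
$$
This is a probability density in $v$, has mean $u$, and is bounded by $1/(3R)$. Let $K_i$ apply this kernel to coordinate $i$ when that coordinate lies in $[-R,R]$, and act as the identity otherwise. On functions supported in $\{|y_i|\le R\}$, it does not increase the supremum norm.

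Put $\delta_1=\delta(x,\cdot)$ and $\delta_{i+1}=K_i\delta_i$. Then $|\delta_i|\le D\mathbf 1_{C_i}$, where
$$
C_i=[-3R,3R]^{i-1}\times[-R,R]^{p-i+1}.
$$
Since $\prod_ik(u_i,v_i)$ is multi-affine in $u$, (S4) gives
$$
\delta_{p+1}(v)=\int_{[-R,R]^p}\prod_ik(u_i,v_i)\,\delta(x,u)\,du=0 .
$$
Consequently $\delta(x,\cdot)=\sum_{i=1}^p(\delta_i-K_i\delta_i)$.

Apply Lemma S4 with $\mu_{i,x}=-\tau\delta_i$ and $\nu_i=\tau D\mathbf 1_{C_i}$. The sum $\sum_i(\nu_i+K_i\nu_i)$ is supported on $[-3R,3R]^p$ and is at most $2p\tau D$. Thus $V'\in\mathcal I(P_\tau)$ whenever $\tau\le b/(2pD)$. ∎

### S1.3 Proof of Proposition 2

We may assume that $d\ge p$, by prescribing any missing free covariances to be zero. The Gram matrix of the monomials of degree at most $d$ on $[-1,1]^p$ is invertible. Hence there is an $\mathbb R^q$-valued function $h$, polynomial on this cube and zero elsewhere, with any prescribed moments up to degree $d$.

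Choose these moments to vanish on multi-affine monomials and to equal the given values on the others. Then
$$
\delta(x,z)=(x-\mathbb EX)^T\operatorname{var}(X)^{-1}h(Bz)
$$
defines a linear local family with $\operatorname{cov}\{X,\phi(BZ)\}=\tau\int\phi h$. Theorem 2 gives $V\in\mathcal I(P_\tau)$ for all small $\tau$. ∎

### S1.4 Proof of Theorem 3

(a) Choose $w$ with $w^T\eta_i\ne0$ for all $i$. The matrix
$$
M=\operatorname{cov}(w^TX,ZZ^T)=A\operatorname{diag}(w^T\eta_i)A^T
$$
is invertible, and $B'MB'^T$ is diagonal for each $V'\in\mathcal S_{\{2\}}$. An invertible symmetric matrix has at most one factorization $LDL^T$ with $L$ unit lower triangular and $D$ diagonal. Thus $\mathcal S_{\{2\}}$ has at most one element for each ordering. This finite set depends only on $V$ and $\eta$.

For an element $V'\ne V$, Lemma S1 gives two forms $c_i,c_j$ that share a variable. Choose $J\supseteq\{i,j\}$ of size $k$. Then $c^J$ is not multi-affine, so $\mathcal L(c^J)=0$ confines $\theta^{(k)}$ to a proper subspace. A finite union of such subspaces is null.

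(b) Let $X$ be uniform on $\{0,1\}$, and let $M=I_p+\mathbf 1\mathbf 1^T$. For an ordering $\pi$, set $V^\pi_{\pi(i)\pi(j)}=1/j$ for $i<j$, with all other entries zero. These are the coefficients of the successive regressions under covariance matrix $M$. Hence $B^\pi M(B^\pi)^T$ is diagonal, with positive entries $\eta_i^\pi$.

Use the construction in Section S1.3, with common $f$, $\Pi$ and small $\tau$, to realize $V^\pi$ and $\eta^\pi$. Take $\theta^{(k)}=0$ for $3\le k<p$, and choose $\theta^{(p)}$ outside the subspaces in part (a). The resulting law identifies $V^\pi$.

Its conditional moments of $Z$ up to order $p-1$ equal those of $f$, except that the second moment matrix is increased by $\tau(x-\mathbb EX)M/\operatorname{var}(X)$. None of these moments depends on $\pi$, and the same is true for $Y=\Pi^TX+Z$. ∎

### S1.5 Proof of Theorem 1

**Part (a).** There are finitely many orderings, so we may fix one for the candidate $V'$. Relabel the nodes so that $B'$ is unit lower triangular. The true matrix $B$ need not be triangular in this labeling.

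Put $m=\min(p,5)$. We prove the following claim for $k=m,\dots,p$:

> There is a finite list of $k$-tuples of linear forms, independent of $\theta$, such that no two forms in a tuple share a variable and, for almost every $\theta$, every solution $V'\in\mathcal S_{\{3,4\}}$ with this ordering has $(c_1,\dots,c_k)$ in the list.

*The first $m$ forms.* Let $S=\{1,\dots,m\}$. The forms $c_1,\dots,c_m$ depend on $V'$ only through $B'_{SS}$. Setting $e_j=0$ for $j\notin S$ turns them into
$$
\bar c=B'_{SS}A_{SS}e_S .
$$
The matrix $A_{SS}$ is invertible, since it is unit triangular in a true causal ordering.

Work with forms of degrees three and four in $e_S$. Let $\mathcal N$ and $\mathcal N'$ be the spans of the products $e^J$ and $\bar c^J$, respectively, where $J\subseteq S$ and $|J|\in\{3,4\}$. Consider the equations $\mathcal L(c^J)=0$ for these $J$ as a linear system in $\theta$. The columns belonging to monomials in $e_S$ already have rank $qr'$, where
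$$
r'=\dim\mathcal N'-\dim(\mathcal N\cap\mathcal N').
$$

To compute $r'$, pair forms in $t$ with forms in $e_S$ of equal degree by letting $t_a$ act as $\partial/\partial e_a$. This pairing is nondegenerate. In degrees three and four, the annihilator of $\mathcal N$ is the ideal $\mathfrak a=(t_1^2,\dots,t_m^2)$. Likewise, the annihilator of $\mathcal N'$ is $\mathfrak a'=(\ell_1^2,\dots,\ell_m^2)$, where $\ell_j$ acts as $\partial/\partial\bar c_j$. Since $\dim\mathcal N'=\dim\mathcal N$,
$$
r'=\dim(\mathfrak a+\mathfrak a')-\dim\mathfrak a,
$$
with dimensions taken in these two degrees.

The coefficient vectors of the $\ell_j$ are the columns of $A_{SS}^{-1}(B'_{SS})^{-1}$. Listed in reverse order, they have the form in Lemma S3, with $\gamma$ given by the entries of $(B'_{SS})^{-1}$ below the diagonal. Therefore $r'=r(\gamma)$.

Condition (2) gives $q\ge q_0$. By Lemmas S2 and S3, for almost every $\theta$, all solutions have $\gamma$ in a fixed finite set. If a member of this set makes two of $c_1,\dots,c_m$ share a variable, then a triple product containing them is not multi-affine. That member is excluded outside a further proper subspace of values of $\theta$. This proves the claim for $k=m$.

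*The remaining forms.* Let $5\le k<p$, and fix a tuple $(c_1,\dots,c_k)$ in the list. These forms span the same space as $z_1,\dots,z_k$, so
$$
c_{k+1}=z_{k+1}+\sum_{i\le k}\lambda_ic_i\qquad\text{for some }\lambda\in\mathbb R^k .
$$
Suppose that $c_{k+1}$ shares a variable with $c_i$. Consider the products
$$
c_{k+1}\,c_i\,c^J,\qquad J\subseteq\{1,\dots,k\}\setminus\{i\},\quad|J|\in\{1,2\}.
$$
A nontrivial linear combination has the form $c_{k+1}c_i\phi$ with $\phi\ne0$, and is not multi-affine by Lemma S1. These products therefore impose at least
$$
(k-1)+\binom{k-1}2=\binom k2>k
$$
independent equations. Lemma S2 excludes all such $\lambda$ for almost every $\theta$.

At most one $\lambda$ remains. Indeed, a variable occurring in $c_i$ occurs in no other $c_j$ with $j\le k$, and requiring its coefficient in $c_{k+1}$ to vanish determines $\lambda_i$. This proves the claim for $k+1$.

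At $k=p$, Lemma S1 gives $V'=V$. Since $V\in\mathcal I\subseteq\mathcal S_{\{3,4\}}$, part (a) follows.

**Part (b).** Proposition 2 provides the families. In a linear family, $\mathbb E\{(B'Z)^J\mid X\}$ is affine in $X$, so it is constant as soon as it is uncorrelated with $X$. Since $\eta=0$, every candidate satisfies the restrictions of order at most two. Also $p\le4$. By Theorem 2 with $\mathcal K=\{V,V'\}$, it suffices to find $V'\ne V$ in $\mathcal S_{\{3,4\}}$, a set that does not depend on $\tau$.

*The case $p=2$.* There are no restrictions of order three or four, so every acyclic $V'$ qualifies.

*The case $p=3$, $q\le3$.* By Fubini's theorem it suffices to treat $q=3$, since discarding equations preserves solutions. Choose an ordering that reverses an edge of $V$, and label it $1,2,3$. We seek
$$
c_1=z_1,\qquad c_2=z_2+\alpha z_1,\qquad c_3=b^Tz,\qquad b_3=1 .
$$
The restriction is $(M_0+\alpha M_1)b=0$, where the $j$th columns of the $3\times3$ matrices $M_0$ and $M_1$ are $\mathcal L(z_1z_2z_j)$ and $\mathcal L(z_1^2z_j)$.

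By Lemma S1, the three forms $z_1^2z_j$ are independent modulo multi-affine forms. Hence $M_1$ is invertible for almost every $\theta$. The cubic $\det(M_0+\alpha M_1)$ then has a real root, with a unit null vector $b$.

If $b_3=0$, the three nonzero forms $c_1,c_2,c_3$ are linearly dependent, so two of them share a variable. The restriction then imposes three independent equations on $\theta$, whereas such pairs $(\alpha,b)$ form a set of dimension two. Lemma S2 excludes this possibility almost everywhere. Rescaling to $b_3=1$ gives a solution, which differs from $V$ by the choice of ordering.

*The case $p=4$, $q=1$.* Label the nodes in a true causal order, and take $B'=(I_p+E)B$ with $E$ strictly lower triangular. Then $c_j=e_j+\sum_{i<j}E_{ji}e_i$. For $i<j$,
$$
\left.\frac{\partial\mathcal L(c^J)}{\partial E_{ji}}\right|_{E=0}
=\begin{cases}\mathcal L\bigl(e_i^2e^{J\setminus\{i,j\}}\bigr),&\{i,j\}\subseteq J,\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{S5}
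$$
There are five equations in six unknowns. Let $\theta$ equal one on
$$
e_1^2e_2,\quad e_1^2e_3,\quad e_1^2e_4,\quad e_2^2e_4,\quad e_3^2e_1e_2,
$$
and zero elsewhere. The linear parts of the five equations become
$$
E_{21}+E_{31},\quad E_{21}+E_{41},\quad E_{31}+E_{41},\quad E_{32},\quad E_{43},
$$
which are independent. A minor of order five is therefore a nonzero polynomial in $\theta$. For almost every $\theta$, the implicit function theorem gives a curve of solutions through $E=0$. ∎

## S2 Proofs for Section 4

### S2.1 Proof of Theorem 4

Let $m(V')$ be the population version of $\hat m(V')$. We first show that, for almost every $\theta$, there is $b>0$ such that
$$
\|m(V')\|\ge b\|V'-V\|\qquad\text{for all }V'\in\mathcal K. \tag{S6}
$$
Outside any neighborhood of $V$, this follows from Theorem 1(a) and compactness. An acyclic $V'$ sufficiently close to $V$ contains every edge of $V$, so the two matrices have a common causal ordering. It therefore suffices to show that the Jacobian (S5) is injective for each of the finitely many true orderings. Its minors are polynomials in $\theta$, so one example suffices, and we may use a single instrument.

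Let $\theta$ equal one on $e_i^2e_k$ for $i\le p-3$ and $k>i$, one on $e_i^2e_1e_2$ for $i\in\{p-2,p-1\}$, and zero elsewhere. For $i\le p-3$, the triples $i<j<k$ give the linearized equations $E_{ji}+E_{ki}=0$. At least three indices exceed $i$, so column $i$ of $E$ vanishes. For $p-2\le i<j$, the quadruple $\{1,2,i,j\}$ gives $E_{ji}=0$. This proves injectivity and hence (S6).

The entries of $\hat m$ are polynomials in $V'$ whose coefficients are smooth functions of finitely many sample moments. Thus $\sup_{\mathcal K}\|\hat m-m\|=O_P(n^{-1/2})$. Since $m(V)=0$, the definition of $\hat V$ gives
$$
b\|\hat V-V\|\le\|m(\hat V)\|\le2\sup_{\mathcal K}\|\hat m-m\|=O_P(n^{-1/2}).
$$
Together with $\hat\Pi-\Pi=O_P(n^{-1/2})$, this gives the rate for $\hat W$. The thresholding statement follows because the nonzero coefficients are fixed. ∎

### S2.2 Proof of Theorem 5

*Construction.* Associate with $\Psi$ the even polynomial
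$$
F(t)=\sum_{j=1}^NQ_j(t)+\sum_{C\in\Psi}\prod_{l\in C}t_l^2,\qquad Q_j(t)=t_j^2+t_jt_{\bar j}+t_{\bar j}^2 .
$$
Let $f(y)=\prod_lf_1(y_l)$, where $f_1=s(1-s)$ is the logistic density and $s(u)=1/(1+e^{-u})$. Each derivative of $f_1$ is $f_1$ times a polynomial in $s$. It is therefore bounded in absolute value by a constant multiple of $f_1$, and in particular $|f_1'|\le f_1$.

Put $L=p+|\Psi|$ and $\tau=1/(6p\kappa L)$, where $\kappa$ is a sufficiently large integer depending only on the maximal clause length. Under $P_\Psi$, let $X$ be uniform on $\{0,1\}$, and let $Y$ have conditional density
$$
f+x\tau F(\partial)f .
$$
For large $\kappa$ we have $|F(\partial)f|\le\kappa Lf$, so this function lies between $f/2$ and $3f/2$. For every polynomial $\phi$, integration by parts gives
$$
\Delta(\phi):=\int\phi\,\tau F(\partial)f=\tau\int f\,F(\partial)\phi . \tag{S7}
$$
Taking $\phi$ constant or linear shows that both conditional densities have mass one and mean zero. Thus $Z=Y$, and $\Delta(\phi)$ is the difference between the two conditional means of $\phi(Y)$.

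*Every member of the identified set satisfies the formula.* By (S7), the difference between the conditional covariance matrices is block diagonal, with blocks
$$
\tau\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$
It is positive definite, so every error in every representation is heteroscedastic. As in Section S1.4, each ordering admits at most one solution of the second-order restrictions. That solution is $V^a$, where $a$ declares the later literal in each pair true.

Fix $a$. If $l$ is the false literal of variable $j$ and $\bar l$ is the true one, the product of the two corresponding residuals is
$$
\phi_j^a(y)=y_l(y_{\bar l}-y_l/2).
$$
It satisfies
$$
\partial_l^2\phi_j^a=-1,\qquad\partial_{\bar l}^2\phi_j^a=0,\qquad Q_j(\partial)\phi_j^a=0 .
$$
Suppose that $a$ violates $\Psi$. Choose a shortest violated clause $C$, let $T$ be its set of variables, and put $\phi_T^a=\prod_{j\in T}\phi_j^a$. Every $Q_j(\partial)$ annihilates this product. So does the operator belonging to a clause, unless all its literals are false and all its variables lie in $T$. By minimality, the only such clause is $C$. Hence
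$$
\Delta(\phi_T^a)=(-1)^{|T|}\tau\ne0 . \tag{S8}
$$
Since $\phi_T^a$ is a product of distinct residuals, Proposition 1 gives $V^a\notin\mathcal I(P_\Psi)$.

*Every satisfying assignment belongs to the identified set.* Suppose that $a$ satisfies $\Psi$. Let $D_l$ denote differentiation with respect to the $l$th residual coordinate under $V^a$. Then $D_l=\partial_l$ for a true literal, and $D_l=\partial_l+\partial_{\bar l}/2$ for a false one. If $l$ is the false literal of variable $j$, then
$$
Q_j(\partial)=D_l^2+\tfrac34D_{\bar l}^2 .
$$
Every clause contains a true literal, so its operator also has a factor $D_l^2$. It follows that
$$
F(\partial)f=\sum_lD_l^2h_l,
$$
where each $h_l$ is a sum of at most $L$ derivatives of $f$, with coefficients in $[0,1]$ and orders bounded in terms of the clause length.

Let $K_l$ add to the $l$th residual coordinate an independent increment with density $2e^{-4|u|}$. Two integrations by parts give $K_l(16-D_l^2)h_l=16h_l$. Hence $\mu_l=(16-D_l^2)h_l$ satisfies
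$$
K_l\mu_l-\mu_l=D_l^2h_l,\qquad|\mu_l|\le\kappa Lf,
$$
provided that $\kappa$ is large enough.

An increment $u$ in one residual coordinate moves $y$ by at most $3|u|/2$ in the $\ell_1$-norm. Since $|f_1'|\le f_1$,
$$
K_lf\le f\int2e^{-4|u|}e^{3|u|/2}\,du\le2f .
$$
Apply Lemma S4 in the residual coordinates, with $\mu_{l,x}=x\tau\mu_l$ and $\nu_l=\tau\kappa Lf$. Its condition holds because
$$
\sum_l(\nu_l+K_l\nu_l)\le3p\tau\kappa Lf=f/2 .
$$
Thus $V^a\in\mathcal I(P_\Psi)$. Any set of assignments can be obtained by including one clause of length $N$ for each excluded assignment. This proves part (a).

*Polynomially many observations suffice.* With at most three literals per clause, $\kappa$ is an absolute constant, $L=O(p^3)$ and $\tau^{-1}=O(p^4)$. As $a$ and $T$ vary with $|T|\in\{2,3\}$, there are only $O(p^3)$ distinct polynomials $\phi_T^a$.

The sample mean of $(4X-2)\phi_T^a(Y)$ is unbiased for $\Delta(\phi_T^a)$. Its variance is $O(1/n)$, uniformly over these polynomials and laws. By Chebyshev's inequality and a union bound, $n=O(p^{11})$ observations estimate all these differences with error less than $\tau/3$, with probability at least $2/3$.

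All the differences vanish for the satisfying assignment, by Proposition 1. For every other assignment, one of them has absolute value $\tau$, by (S8). Minimizing the largest absolute estimated difference over $a$ therefore recovers the DAG.

*Polynomial time does not suffice.* We use the theorem of Valiant and Vazirani (1986). It gives a randomized polynomial-time map that sends unsatisfiable Boolean formulas to unsatisfiable ones, and sends each satisfiable formula, with at least inverse-polynomial probability, to one with exactly one satisfying assignment.

Introducing a variable for each gate converts the output to clauses of length at most three without changing the number of solutions. Tautologies and repetitions can be deleted. A unit clause $l$ can be replaced by $(l\vee j)\wedge(l\vee\bar j)$, where $j$ is any other variable. We thus obtain a formula $\Psi$ of the required type.

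Whether or not $\Psi$ is satisfiable, the ratio of each conditional density to $f$ is an explicit polynomial of bounded degree in the $s(y_l)$, with values in $[1/2,3/2]$. Rejection sampling therefore generates polynomially many digits of polynomially many observations from $P_\Psi$ in polynomial time, with total variation error at most $1/12$.

Run the proposed algorithm on these observations, stopping at its time bound. Read an assignment from its output, and accept only if this assignment satisfies $\Psi$. An unsatisfiable input is never accepted, and a satisfiable input is accepted with at least inverse-polynomial probability. Polynomially many repetitions place satisfiability in RP, so $\mathrm{NP}=\mathrm{RP}$. ∎
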